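\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\cs}{c_\star}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Leading Constant in\\ Robust Distributed Online Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex losses and stochastic inputs, a network of unreliable processors can match the $\sqrt m$ regret rate of a single processor. The ADMB algorithm of Dekel, Gilad-Bachrach, Shamir and Xiao does so with leading term $2\sqrt2\,\sigma R\sqrt m$, where $\sigma^2$ bounds the gradient variance and $R$ bounds the norm of the predictors. We show that the best possible dimension-free constant is $\cs=\max_{a>0}\ln(1+a^2)/a=0.8047\ldots$. An asynchronous, decentralized algorithm attains it whenever failures affect a vanishing fraction of the inputs, and no algorithm does better, even on a single processor. With no limit on the amount of failure, we obtain the constant $\sqrt{\cs}<0.898$. Both values are below the constant $1$ of optimally tuned serial gradient descent. We also show that the minimax excess risk of one prediction after $m$ inputs is $(\frac12+o(1))\sigma R/\sqrt m$.
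\end{abstract}

\section{Introduction}

When a stream of prediction requests is too fast for one machine, it is split among the nodes of a network. These nodes learn from different examples, hear from each other late, and sometimes fail. One would like to know how much regret such a system must suffer.

For smooth convex losses and i.i.d.\ inputs, Dekel et al.\ \cite{DMB} showed that a synchronous network can reproduce the leading term of a serial regret bound. In \cite{ADMB} they introduced the asynchronous ADMB algorithm, and bounded its regret on the $m$ examples served while the system works well. Its leading term is twice the serial one. On a Euclidean ball of radius $R$, the two terms are $2\sqrt2\,\sigma R\sqrt m$ and $\sqrt2\,\sigma R\sqrt m$.

Later work has studied delays, heterogeneous nodes and limited communication in depth (e.g., \cite{AD,TR,KAK,MixVR}), with the aim of reaching $O(\sigma R\sqrt m)$ as early as possible. The smallest leading term we know of, even for one processor, is $\sigma R\sqrt m$. It follows from the standard analysis of stochastic gradient descent with a step size tuned to $m$ (see \cite{Lan}). For adversarial Lipschitz losses, the corresponding constant $1$ is exactly optimal \cite{ABRT}.

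In this paper we show that it is not optimal for smooth stochastic problems. Let
\[
\cs=\max_{a>0}\frac{\ln(1+a^2)}{a}=0.8047\ldots
\]
Up to lower-order terms, we prove the following in the failure model of \cite{ADMB}:
\begin{itemize}
\item Regret $\sqrt{\cs}\,\sigma R\sqrt m$ is attainable under every failure pattern. This is less than a third of the ADMB bound.
\item If only $o(m)$ examples arrive outside the good periods, regret $\cs\sigma R\sqrt m$ is attainable. No serial or distributed algorithm has a smaller constant.
\item After $m$ well-served examples, excess risk $\sigma R/(2\sqrt m)$ is attainable under every failure pattern. This constant is optimal as well.
\end{itemize}
We leave one gap: when a constant fraction of the examples is affected by failures, we only locate the best regret constant in $[\cs,\sqrt{\cs}]$.

Our update rule estimates gradient differences relative to a fixed anchor point. This is the idea of SVRG \cite{JZ}, which has been applied to streaming data \cite{FGKS} and to distributed proximal steps \cite{WWS}. For strongly convex problems, variance reduction is known to give sharp instance-dependent guarantees \cite{FGKS,JP}. The new ingredients here are the sequence of proximal problems that we solve and the matching lower bound. Section~\ref{sec:rule} presents the update rule, Section~\ref{sec:net} runs it on an unreliable network, and Section~\ref{sec:lower} proves the lower bounds.

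\section{Background}

Predictors lie in a closed convex set $W\subset\mathbb R^d$ whose points have Euclidean norm at most $R$. Examples $z$ are i.i.d., and each loss $f(\cdot,z)$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$. Let $F(w)=\E f(w,z)$, let $\ws$ minimize $F$ over $W$, and write
\[
\ex(w)=F(w)-F(\ws),\qquad H=\max_{w\in W}\ex(w).
\]
If $\nabla F(\ws)=0$, then $H\le2LR^2$. We assume $\E\|\nabla f(w,z)-\nabla F(w)\|^2\le\sigma^2$ on $W$. The positive numbers $\sigma,R,L$ and the horizon $m$ are known. Each prediction is made before its example is seen, so the expected regret on a set of examples is the sum of $\E\,\ex(w)$ over the corresponding predictions.

We use two standard facts. First, convexity and smoothness of $f(\cdot,z)$ give, for $w\in W$,
\begin{equation}\label{eq:smooth}
\E\|\nabla f(w,z)-\nabla f(\ws,z)\|^2\le2L\bigl(\ex(w)-\ip{\nabla F(\ws)}{w-\ws}\bigr)\le2L\,\ex(w).
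\end{equation}
Second, let $D=\mathrm{diam}(W)/\sqrt2$. By \cite[Theorem 1]{DMB}, projected stochastic gradient descent with steps $1/(L+\sigma\sqrt i/D)$ has expected regret at most $H+D^2L+2D\sigma\sqrt v$ over $v$ steps. Run it on batches of $b$ examples, with $\sigma/\sqrt b$ in place of $\sigma$. The average of its first $v$ iterates then has expected excess risk at most
\begin{equation}\label{eq:sgd}
\frac{H+2LR^2}{v}+\frac{3\sigma R}{\sqrt{bv}}.
\end{equation}

The network model follows \cite{ADMB}. There are $k$ nodes on a bounded-degree tree, and each sends messages to its neighbors every $t$ time-units. We fix a connected set $G$ of nodes, of diameter $d'$, which the algorithm does not know. While $G$ is \emph{good}, its nodes keep their memory, information crosses each of its links within $t+2$ time-units, and it receives at most $M$ examples per time-unit. For a batch size $b$, put
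\[
\ell=(t+2)d',\qquad \tau=\ell M,\qquad \mu=b+2\tau .
\]
A \emph{good period} is an interval in which $G$ handles $\mu$ examples, such that $G$ is good during the interval and during the preceding $\ell$ time-units. Between consecutive good periods, at least one node of $G$ keeps its memory. Apart from this, nodes may stall or restart, and messages may be delayed or lost. Messages on a link are processed in the order sent. As is implicit in \cite{ADMB}, the \emph{schedule} of arrivals, deliveries and failures does not depend on the values of the examples or on the algorithm's coins.

Theorem 3 of \cite{ADMB} starts from a serial regret bound $2D^2L+2D\sigma\sqrt m$. It bounds the expected regret of ADMB on $m$ examples from disjoint good periods by
\begin{equation}\label{eq:old}
2D^2L\mu(1+\log m)+4D\sigma\sqrt{\mu m/b}.
\end{equation}
On the ball of radius $R$, Euclidean dual averaging allows $D=R/\sqrt2$. Taking $b=m^\rho$ with $\rho\in(0,1/2)$ then gives $2\sqrt2\,\sigma R\sqrt m+o(\sqrt m)$.

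\section{Learning with an Anchored Update Rule}\label{sec:rule}

By \eqref{eq:smooth}, the difference between the gradients at two good predictors has little noise. Once a good anchor $u$ is available, the main remaining uncertainty is therefore the single vector $\nabla F(u)$. Our rule spends most examples on estimating this vector, and the rest on turning the estimates into predictors.

\subsection{Description of the Rule}

Every update consumes a fresh batch of exactly $b\ge4$ examples. The other parameters are integers $K\ge K'\ge1$ and a switching stage $T\ge0$. Put $s=\sigma/\sqrt{bK}$.

The first $K$ updates run gradient descent as in \eqref{eq:sgd}, predicting with the running average. The final average is the anchor $u$, which remains the predictor until stage 1 ends. Each stage $j=1,2,\ldots$ proceeds as follows:
\begin{enumerate}
\item Use $K$ batches to compute the average gradient $a_j$ at $u$.
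\item Choose a vector $y_j$ and a number $\lambda_j>0$, as specified below.
\item Set $w_0=u$. For $i=1,\ldots,K'$, let $f_i$ be the average loss on a new batch and set
\[
w_i=\argmin_{w\in W}\Bigl\{\ip{\nabla f_i(w_{i-1})-\nabla f_i(u)+y_j}{w}+\frac{\lambda_j}{2}\|w\|^2+L\|w-w_{i-1}\|^2\Bigr\}.
\]
\item Set $x_j=\frac1{K'}\sum_{i=1}^{K'}w_i$ and $h_j=-y_j-\lambda_jx_j$. Predict with $x_j$ throughout stage $j+1$.
\end{enumerate}

In a \emph{late} stage, $j>T$, we take
\[
y_j=\frac1j\sum_{i\le j}a_i,\qquad \lambda_j=\frac{s}{R\sqrt j}.
\]

The \emph{early} stages, $j\le T$, are built from the function
\[
\varphi(x)=\cs^2(x-1)-\ln^2x .
\]
By the definition of $\cs$, it is nonnegative on $[1,\infty)$. It vanishes at $1$ and at $x_\star=1+a_\star^2=4.92\ldots$, where $a_\star$ attains the maximum defining $\cs$. The equations $\varphi(x_\star)=\varphi'(x_\star)=0$ give
\begin{equation}\label{eq:stat}
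x_\star\ln x_\star=2(x_\star-1).
\end{equation}
Let $\alpha=T/(x_\star-1)$, $\beta=\alpha+T=x_\star\alpha$ and $C=\cs s\sqrt T/R$. Starting from $\kappa_0=0$, define
\begin{gather*}
\nu_j=\alpha+j-\tfrac12,\qquad
\pi_j=\varphi\Bigl(\frac{\beta}{\alpha+j-1}\Bigr),\qquad
\kappa_j=\frac{1+\nu_j^2(\pi_j-\pi_{j+1})}{2},\\
U_j=1+\kappa_{j-1}-\kappa_j,\qquad
\Gamma_j=1-\kappa_j+\pi_j\nu_j^2=\frac{1+\nu_j^2(\pi_j+\pi_{j+1})}{2}.
\end{gather*}
The numbers $\pi_1,\ldots,\pi_{T+1}$ are nonnegative, $\pi_1=\pi_{T+1}=0$, and $\Gamma_j>0$. With $h_0=0$, we take
\begin{equation}\label{eq:early}
y_j=\frac1{\Gamma_j}\Bigl(\sum_{i<j}h_i+\sum_{i\le j}U_ia_i+\pi_j\nu_j(a_j-\nu_{j-1}h_{j-1})\Bigr),
\qquad \lambda_j=\frac{C}{\Gamma_j}.
\end{equation}
The rule stores a constant number of vectors and evaluates at most two gradients per example.

\subsection{Properties of the Rule}

The analysis uses two vectors that the algorithm cannot compute:
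\[
\xi_j=a_j-\nabla F(u),\qquad g_j=\nabla F(u)+h_j .
\]
Given everything before stage $j$, the vector $\xi_j$ has mean zero and second moment at most $s^2$. Our first lemma shows that $g_j$ acts as a subgradient at $x_j$, whatever the choice of $y_j$ and $\lambda_j$.

\begin{lemma}\label{lem:solve}
Let $\varepsilon=4LR^2/K'+4\,\E\,\ex(u)/b$. In every stage,
\[
(1-2/b)\,\E\,\ex(x_j)\le\E\ip{g_j}{x_j-\ws}+\varepsilon .
\]
\end{lemma}
\begin{proof}
Write $d_i=w_i-w_{i-1}$ and
\[
\zeta_i=\nabla f_i(w_{i-1})-\nabla f_i(u)-\nabla F(w_{i-1})+\nabla F(u).
\]
Given the earlier batches, $\zeta_i$ has mean zero. By \eqref{eq:smooth}, its second moment is at most $\frac{4L}{b}(\ex(w_{i-1})+\ex(u))$.

Smoothness and convexity give $\ex(w_i)\le\ip{\nabla F(w_{i-1})}{w_i-\ws}+\frac L2\|d_i\|^2$. The optimality condition for $w_i$ gives
\[
\ip{\nabla F(w_{i-1})+\zeta_i-\nabla F(u)+y_j+\lambda_jw_i+2Ld_i}{w_i-\ws}\le0 .
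\]
Combining the two,
\begin{align*}
\ex(w_i)\le{}&\ip{\nabla F(u)-y_j-\lambda_jw_i}{w_i-\ws}
+L\|w_{i-1}-\ws\|^2-L\|w_i-\ws\|^2\\
&-\tfrac L2\|d_i\|^2-\ip{\zeta_i}{d_i}-\ip{\zeta_i}{w_{i-1}-\ws}.
\end{align*}
The second line has expectation at most $\E\|\zeta_i\|^2/(2L)\le\frac2b\E[\ex(w_{i-1})+\ex(u)]$.

Now average over $i$. The first term on the right is concave in $w_i$, so its average is at most $\ip{g_j}{x_j-\ws}$. The distances telescope and contribute at most $4LR^2/K'$. Since $w_0=u$, we obtain
\[
\Bigl(1-\frac2b\Bigr)\frac1{K'}\sum_{i=1}^{K'}\E\,\ex(w_i)\le\E\ip{g_j}{x_j-\ws}+\varepsilon .
\]
Convexity of $\ex$ completes the proof.
\end{proof}

Each late stage has a guarantee of its own.

\begin{lemma}\label{lem:late}
For $j>T$, we have $\E\ip{g_j}{x_j-\ws}\le sR/(2\sqrt j)$.
\end{lemma}
\begin{proof}
Let $\bar\xi=\frac1j\sum_{i\le j}\xi_i$, so that $g_j=-\bar\xi-\lambda_jx_j$. Then
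\[
\ip{g_j}{x_j-\ws}=\ip{\bar\xi+\lambda_j\ws}{\ws-x_j}-\lambda_j\|\ws-x_j\|^2\le\frac{\|\bar\xi+\lambda_j\ws\|^2}{4\lambda_j}.
\]
Since $\E\bar\xi=0$, the expectation is at most $(s^2/j+\lambda_j^2R^2)/(4\lambda_j)=sR/(2\sqrt j)$.
\end{proof}

Summing this bound over $T$ stages would give about $sR\sqrt T$. The early stages do better by controlling only the sum. We found their coefficients by analyzing an idealized method that searches over subspaces and then replacing the searches by fixed coefficients, in the manner of Drori and Taylor \cite{DT}. The proof is a direct verification.

\begin{lemma}\label{lem:early}
We have $\sum_{j=1}^T\E\ip{g_j}{x_j-\ws}\le sR\bigl(\cs\sqrt T+O(1)\bigr)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Assume $T\ge1$, and define
\[
Z_j=\sum_{i=1}^j(g_i+U_i\xi_i),\qquad r_j=\nu_jg_j-\nu_{j-1}g_{j-1}+\xi_j .
\]
Because $\kappa_j=j-\sum_{i\le j}U_i$ and $\nu_j-\nu_{j-1}=1$, the unknown $\nabla F(u)$ cancels in the following two expressions:
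\[
Z_j-\kappa_jg_j=\sum_{i=1}^j(h_i+U_ia_i)-\kappa_jh_j,\qquad r_j=\nu_jh_j-\nu_{j-1}h_{j-1}+a_j .
\]
By \eqref{eq:early}, it follows that
\begin{equation}\label{eq:key}
Z_j-\kappa_jg_j+\pi_j\nu_jr_j=\Gamma_j(h_j+y_j)=-Cx_j .
\end{equation}

Next, take expected squared norms in the identities
\[
Z_j+C\ws-g_j=Z_{j-1}+C\ws+U_j\xi_j,\qquad \nu_jg_j-r_j=\nu_{j-1}g_{j-1}-\xi_j .
\]
The vectors $Z_{j-1}$ and $g_{j-1}$ are determined before stage $j$, so their cross terms with $\xi_j$ vanish. Hence
\begin{align*}
\E\|Z_j+C\ws\|^2+\E\|g_j\|^2-2\E\ip{g_j}{Z_j+C\ws}&\le\E\|Z_{j-1}+C\ws\|^2+U_j^2s^2,\\
\nu_j^2\,\E\|g_j\|^2-2\nu_j\E\ip{g_j}{r_j}&\le\nu_{j-1}^2\,\E\|g_{j-1}\|^2+s^2 .
\end{align*}
Let $\Phi_j=\E\|Z_j+C\ws\|^2+\pi_{j+1}\nu_j^2\,\E\|g_j\|^2$. Add $\pi_j$ times the second inequality to the first. Using $1+\pi_j\nu_j^2=\pi_{j+1}\nu_j^2+2\kappa_j$ and \eqref{eq:key}, we get
\[
\Phi_j+2C\,\E\ip{g_j}{x_j-\ws}\le\Phi_{j-1}+(U_j^2+\pi_j)s^2 .
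\]
Since $\Phi_0\le C^2R^2$ and $\Phi_T\ge0$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^T\E\ip{g_j}{x_j-\ws}\le\frac{CR^2}{2}+\frac{s^2}{2C}\sum_{j=1}^T(U_j^2+\pi_j).
\end{equation}

It remains to evaluate the last sum. For $\nu\in[\alpha,\beta]$, put
\[
\pi(\nu)=\varphi(\beta/\nu),\qquad
\kappa(\nu)=-\tfrac12\nu^2\pi'(\nu)=\tfrac12\cs^2\beta-\nu\ln(\beta/\nu).
\]
Then $\kappa(\alpha)=0$ and $\kappa'(\nu)=1-\ln(\beta/\nu)$. Both $\alpha$ and $\beta$ are fixed multiples of $T$, so $\pi'=O(T^{-1})$ and $\pi'''=O(T^{-3})$ on this interval. Taylor expansion about $\nu_j$ gives $\pi_j-\pi_{j+1}=-\pi'(\nu_j)+O(T^{-3})$, and thus
\[
\kappa_j=\tfrac12+\kappa(\nu_j)+O(1/T)\qquad(1\le j\le T).
\]
Consequently $U_1=O(1)$, and $U_j=\ln(\beta/\nu_j)+O(1/T)$ for $j\ge2$. Also $\pi_j=\varphi(\beta/\nu_j)+O(1/T)$. The squared logarithms cancel, leaving
\[
\sum_{j=1}^T(U_j^2+\pi_j)=\cs^2\sum_{j=1}^T\Bigl(\frac{\beta}{\nu_j}-1\Bigr)+O(1)=\cs^2(\beta\ln x_\star-T)+O(1).
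\]
By \eqref{eq:stat}, $\beta\ln x_\star=2T$, so the sum is $\cs^2T+O(1)$. Substituting this and the value of $C$ into \eqref{eq:sum} proves the lemma.
\end{proof}

\section{Robust Learning with the Anchored Rule}\label{sec:net}

We distribute the rule using the mechanism of ADMB \cite{ADMB}: nodes pass gradient sums along the tree and adopt any state that has undergone more updates. Two changes are needed.

The first concerns batch sizes. Lemma~\ref{lem:early} bounds a sum along one run, whereas the nodes may use states from many competing runs. We give all runs the same distribution by using batches of exactly $b$ examples.

The second concerns ties between different states with equally many updates. ADMB favors a sender with a smaller index, which need not produce agreement: on a path with indices $1,3,2$, neither endpoint yields. We orient ties towards fixed leaders instead.

\subsection{Description of the Algorithm}

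The nodes know the tree and compute its centroid decomposition. The whole tree is a \emph{cluster}. The \emph{leader} of a cluster is a node whose removal leaves components of at most half the cluster's size, and these components are clusters in turn. Each node belongs to at most $1+\log_2k$ clusters. The smallest cluster containing $G$ has its leader in $G$, since otherwise $G$ would lie in one of the components.

Gradients are stored in \emph{bags}. A nonempty bag is a list of gradient sums over disjoint sets of examples, with one or two sums of each size $1,2,4,\ldots$ up to its largest size. To merge bags, pool them and go through the sizes in increasing order, joining two sums whenever at least three have the current size. The result is again a bag. Each size is at most one plus the total of the smaller sizes. Hence any number of examples, up to the bag's total, can be selected exactly.

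Each node keeps a counter $v$. For each cluster containing it, the node also keeps:
\begin{itemize}
\item A state of the update rule after $v$ updates, with a tag identifying the event that created it. The initial state has the same tag everywhere.
\item A bag of its own gradients at the one or two points that this state queries.
\item The latest bag received under this tag from each neighbor in the cluster.
\end{itemize}
Whenever a state is replaced, the associated bags are emptied. The node reacts to four events:
\begin{enumerate}
\item \emph{A request arrives.} Predict using the state held for the whole tree. Then add the example's gradients to the node's own bag in each cluster.
\item \emph{It is time to send.} Send each neighbor the counter and, for each shared cluster, the tagged state and the merge of all bags except the one received from that neighbor.
\item \emph{A message arrives.} If its counter is larger, adopt that counter, and install the sender's whole-tree state in all of the node's clusters. If the counters now agree, do the following in each shared cluster. Adopt the sender's state if the tags differ and the sender is nearer to the leader. Then, if the tags agree, store the sender's bag.
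\item \emph{The bags of some cluster total at least $b$ examples.} Select exactly $b$ of them, by a fixed rule that ignores the gradient values, and perform one update. Install the new state, with a new tag, in all of the node's clusters, and increase the counter.
\end{enumerate}
A node computes $O(\log k)$ gradients per example, and a message holds $O(\log k\log b)$ vectors.

\subsection{Analysis}

Fix a sequence of disjoint good periods, and call the $m$ examples that $G$ handles in them \emph{good}. The counter of an example is the counter of the state that predicts it. The next lemma contains everything we need about the network.

\begin{lemma}\label{lem:net}
The counters are determined by the schedule, and the following hold.
\begin{enumerate}
\item[(i)] A state with counter $v$ is distributed as the serial rule after $v$ updates, and is based on $vb$ distinct examples.
\item[(ii)] Every example in the $p$-th good period has counter at least $p-1$.
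\item[(iii)] At most $\mu(I+1)+\tau m/\mu$ good examples have counters in any given set of $I$ consecutive integers.
\end{enumerate}
\end{lemma}
\begin{proof}
All decisions of the protocol depend only on counters, tags and bag sizes. The schedule therefore determines which examples enter each update. Bags from different neighbors cover disjoint subtrees, so no example occurs twice in a batch. Every example in a batch arrived after the creation of the state being updated. This proves (i).

Let $v_p$ be the smallest counter in $G$ at the start of period $p$. We claim that all counters in $G$ exceed $v_p$ at its end. Suppose that node $i$ still has counter $v_p$. A larger counter would have reached $i$ within $\ell$ time-units, so all nodes of $G$ have counter $v_p$ until $\ell$ time-units before the end.

Consider the smallest cluster containing $G$. Its leader is in $G$, and the leader's state for this cluster cannot change while its counter stays fixed. By the tie-breaking rule, from $\ell$ time-units after the start, every node of $G$ with counter $v_p$ holds that state. At least $\mu-2\tau=b$ examples are handled between this moment and $\ell$ time-units before the end. Their gradients reach $i$ by the end, because a relaying message with a larger counter would instead have raised the counter of $i$. Thus $i$ performs an update, a contradiction.

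Some node of $G$ keeps its counter until the next period, and that counter spreads during the $\ell$ good time-units preceding the period. Hence $v_{p+1}$ is at least the smallest counter at the end of period $p$, and $v_{p+1}\ge v_p+1$. This proves (ii).

For the last period, let $v_{p+1}$ be the smallest counter at its end. An example handled at least $\ell$ time-units before the end of period $p$ has its counter in $[v_p,v_{p+1}]$. Since the $v_p$ increase strictly, at most $I+1$ of these intervals meet a given set of $I$ consecutive integers. The remaining examples number at most $\tau$ in each of the $m/\mu$ periods. This proves (iii).
\end{proof}

We can now state the main result. Choose integers $n\ge4$ and $b$ with $n(\tau+1)\le b\le m/n^2$, and set
\[
K=\Bigl\lceil\frac{m}{nb}\Bigr\rceil,\qquad K'=\Bigl\lceil\frac Kn\Bigr\rceil,\qquad
\Delta=\sigma R\sqrt m\Bigl(\frac1{\sqrt n}+\frac{n(\tau+1)}{b}\Bigr)+(H+LR^2)\,b\,(n^2+\log m).
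\]

\begin{theorem}\label{thm:main}
The following bounds hold, with absolute implied constants.
\begin{enumerate}
\item[(a)] Let $T=\lceil nV^2/\cs\rceil$, where $V$ is uniform on $(0,1]$ and is drawn once, as part of the common initial state. For every schedule, the expected regret on the good examples is at most
\[
\sqrt{\cs}\,\sigma R\sqrt m+O(\Delta).
\]
\item[(b)] Let $T=n$, and suppose that the whole system receives $N$ examples up to the end of the last good period. The expected regret on the good examples is at most
\[
\cs\,\sigma R\sqrt m+\sigma R\bigl(\sqrt{\min\{N,2m\}}-\sqrt m\bigr)+O(\Delta).
\]
\end{enumerate}
In particular, fix $\sigma,R,L,H,\tau$, and take $b=\lceil m^\rho\rceil$ with $\rho\in(0,1/2)$ and $n=\lceil\ln m\rceil$. Then $\Delta=o(\sqrt m)$, and the bound in (b) is $(\cs+o(1))\sigma R\sqrt m$ whenever $N=(1+o(1))m$. With the same parameters and $T=0$, every prediction in the last good period has expected excess risk at most $(\frac12+o(1))\sigma R/\sqrt m$.
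\end{theorem}

Part (a) covers the same sets of examples as \eqref{eq:old}, and lowers the constant from $2.82\ldots$ to $0.897\ldots$. Part (b) is optimal in the situation that motivates \cite{ADMB}, where the system works well almost all of the time. It needs no knowledge of $N$, and its constant never exceeds $1.22$.

The improvement is in the leading term. Our remainder is larger than that of \eqref{eq:old}; for instance, $n\asymp m^{1/8}$ and $b\asymp m^{3/16}$ give $\Delta=O(m^{7/16})$. Also, our theorem concerns a specific update rule, whereas ADMB accepts a general one.

\begin{proof}
Put $\delta=1/n+n(\tau+1)/b$. The assumptions give $K\ge n$, $\mu\le3b$ and $m/n\le bK\le(1+1/n)m/n$. In particular, $s\le\sigma\sqrt{n/m}$. We first condition on $T$, which is at most $2n$ in all cases.

Predictions made before $x_1$ is available have counters below $3K$. By Lemma~\ref{lem:net}(ii), they occur in the first $3K$ good periods. Each costs at most $H$ in the first period. In period $p\ge2$, each costs at most \eqref{eq:sgd} evaluated at $v=\min\{p-1,K\}$. Their total cost is
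\[
O\bigl((H+LR^2)\,b\log m+\sigma R\sqrt{m/n}\bigr)=O(\Delta).
\]

Let $m_j$ be the number of good examples predicted with a stage-$j$ output $x_j$. It depends on the schedule but not on $T$. By Lemma~\ref{lem:net}(iii),
\[
m_j\le\bar m:=\mu(K+K'+1)+\tau m/\mu,\qquad \frac mn\le\bar m\le(1+O(\delta))\frac mn .
\]
The weights $\omega_j=m_j/\bar m$ therefore lie in $[0,1]$ and sum to at most $n$. Applying \eqref{eq:sgd} to the anchor shows that the error in Lemma~\ref{lem:solve} satisfies
\[
m\varepsilon=O\bigl(LR^2n^2b+(H+LR^2)n+\sigma R\sqrt{nm}/b\bigr)=O(\Delta).
\]

By Lemma~\ref{lem:net}(i), the remaining regret is $\bar m\sum_j\omega_j\E\,\ex(x_j)$, where the expectations refer to a single serial run. Since $\ex\ge0$, we may replace $\omega_j$ by $1$ for $j\le T$. Lemmas~\ref{lem:solve}--\ref{lem:early} then bound the total regret by
\begin{equation}\label{eq:master}
\sigma R\sqrt{\frac mn}\,\Bigl(\cs\sqrt T+\sum_{j>T}\frac{\omega_j}{2\sqrt j}\Bigr)+O(\Delta).
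\end{equation}
Here the bracket is $O(\sqrt n)$, so the factors $1+O(\delta)$ and $(1-2/b)^{-1}$ have been absorbed into $O(\Delta)$.

For (a), we have $\E\sqrt T\le\frac12\sqrt{n/\cs}+1$ and $\Pr(T<j)\le\sqrt{\cs j/n}$. (Random horizons are used for a related purpose in \cite{LS}.) The bracket in \eqref{eq:master} thus has expectation at most
\[
\frac12\sqrt{\cs n}+1+\frac12\sqrt{\frac{\cs}{n}}\sum_j\omega_j\le\sqrt{\cs n}+1 .
\]

For (b), the predictor $x_j$ is based on at least $jbK\ge jm/n$ examples, so $\omega_j=0$ for $j>nN/m$. The sum in \eqref{eq:master} is largest when the weight is placed on the smallest indices. It is therefore at most
\[
\sum_{n<j\le n\min\{N/m,2\}}\frac1{2\sqrt j}\le\sqrt{n\min\{N/m,2\}}-\sqrt n .
\]

Finally, counters in the last good period are at least $m/\mu-1$. With the stated parameters, its predictors are outputs $x_j$ with $j\ge(1-o(1))n$, and $\varepsilon=o(m^{-1/2})$. For $T=0$, Lemmas~\ref{lem:solve} and~\ref{lem:late} give the last assertion.
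\end{proof}

\section{Optimality of the Constants}\label{sec:lower}

We now consider arbitrary randomized serial algorithms, which know the function $f$, see all past examples, and have unlimited computation. They can simulate any distributed algorithm, so the following bounds apply to our setting with $N=m$.

\begin{theorem}\label{thm:lower}
Fix $\sigma,R,L>0$ and $m\ge1$. For every algorithm there is a problem satisfying our assumptions, with $W$ a ball of radius $R$ in some finite dimension and $H\le6\sigma R+LR^2/2$, on which the expected regret over $m$ examples is at least
\[
\cs\,\sigma R\sqrt m-2\sigma^2/L .
\]
There is also such a problem on which the prediction made after $m$ examples has expected excess risk at least $\sigma R/(2\sqrt m)-\sigma^2/(Lm)$.
\end{theorem}

The construction starts from linear losses with a Gaussian mean. We add a penalty that prevents the learner from correlating with the observed examples more than the true direction does. The penalty could reveal the unseen examples, so we hide them among decoys. The hiding step is the soft-covering argument of information theory \cite{Wyner,HV}, which we prove in the form needed.

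\begin{proof}
Rescale so that $\sigma=R=1$; this replaces $L$ by $LR/\sigma$. Fix $\gamma\in(0,4)$, a small $\delta>0$ and a large integer $q$. Below, $o(1)$ refers to $d\to\infty$ with these quantities and $m$ fixed.

\emph{The random problem.} Draw $\theta\sim\mathcal N(0,\gamma I/d)$. Given $\theta$, draw $v_1,\ldots,v_q$ independently from $\mathcal N(\theta,I/d)$, and let $\bar v$ be their mean. Place each $v_j$ at a uniformly random position in its own list of length
\[
J=\bigl\lceil e^{(1+\delta)^2\gamma d/2}\bigr\rceil ,
\]
and fill the other positions with independent decoys from $\mathcal N(0,I/d)$. Define
\begin{gather*}
A=\{w:\ip{v}{w}\le(1+2\delta)\sqrt\gamma\ \text{ for every $v$ in every list}\},\\
f(w,z)=-\ip zw+\tfrac L2\dist(w,A)^2 .
\end{gather*}
Examples are uniform on $\{v_1,\ldots,v_q\}$. The set $A$ is closed and convex and contains $0$. Hence $f$ is convex and $L$-smooth, and $H\le2\|\bar v\|+L/2$.

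The gradient variance $\frac1q\sum_j\|v_j-\bar v\|^2$ tends in probability to $1-1/q$, and $\|\bar v\|^2$ tends to $\gamma+1/q<9$. The problem thus meets the theorem's requirements with probability $1-o(1)$. Since $\E H^2$ is bounded, the other problems contribute $o(1)$ to the expected regret and risk. It suffices to prove the bounds, with some slack, on average over the random problem.

\emph{The comparator.} Let $w_\theta=\theta/\|\theta\|$. Each $\ip{v_j}{w_\theta}$ tends to $\sqrt\gamma$ in probability. The inner product of a decoy with $w_\theta$ has law $\mathcal N(0,1/d)$. The probability that $w_\theta$ violates a decoy constraint is therefore at most $qJe^{-(1+2\delta)^2\gamma d/2}=o(1)$. So $w_\theta\in A$ with probability $1-o(1)$, and
\begin{equation}\label{eq:comp}
\E F(\ws)\le\E F(w_\theta)=-\sqrt\gamma+o(1).
\end{equation}

\emph{A list reveals almost nothing.} Let $\Lambda(v)=\exp(d\ip\theta v-d\|\theta\|^2/2)$. Given $\theta$, the density of a list relative to a list of pure decoys is the average $\bar\Lambda$ of $\Lambda$ over its entries. Let $\E_0$ denote expectation under pure decoys, and put $B=e^{(1+\delta)\gamma d/2}$. For a decoy, $\Lambda\mathbf 1\{\Lambda\le B\}$ has variance at most $B$, and $\Lambda\mathbf 1\{\Lambda>B\}$ has mean $\Pr(\Lambda(v_1)>B\mid\theta)$. Hence
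\[
\E_0|\bar\Lambda-1|\le\sqrt{B/J}+2\Pr(\Lambda(v_1)>B\mid\theta).
\]
We have $B/J\to0$, and $d^{-1}\ln\Lambda(v_1)\to\gamma/2$ in probability. Averaged over $\theta$, a list is thus within total variation distance $o(1)$ of pure decoys.

\emph{The learner.} Let $w$ be the prediction made after $i\le m$ examples. We may give the learner all the lists. With probability at least $1-m^2/q$, the examples have distinct indices. Condition on such indices, which by symmetry we take to be $1,\ldots,i$. Put
\[
X=-\ip\theta w+\tfrac L2\dist(w,A)^2 .
\]
Then $\E F(w)\ge\E X-\E\|\bar v-\theta\|\ge\E X-q^{-1/2}$.

Replace lists $i+1,\ldots,q$ by pure decoys, both in the learner's input and in the definition of $A$. The lists are independent given $\theta$, so the joint law of $\theta$, the lists and the observed examples changes by $o(1)$ in total variation. Since $|X|\le\|\theta\|+L/2$, the value of $\E X$ changes by $o(1)$.

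In the modified experiment, the learner sees $v_1,\ldots,v_i$ and independent noise. The posterior mean of $\theta$ is
\[
\hat\theta=\frac{\gamma}{1+i\gamma}\sum_{j\le i}v_j,\qquad\text{and}\qquad\E\|\hat\theta\|^2\le\gamma .
\]
The projection of $w$ onto $A$ satisfies the constraints of $v_1,\ldots,v_i$. Therefore
\[
\ip{\hat\theta}{w}\le\frac{i\gamma}{1+i\gamma}(1+2\delta)\sqrt\gamma+\|\hat\theta\|\dist(w,A).
\]
Now use $\E\ip\theta w=\E\ip{\hat\theta}{w}$ and $\frac L2x^2-\|\hat\theta\|x\ge-\|\hat\theta\|^2/(2L)$. Together with \eqref{eq:comp}, this gives
\begin{equation}\label{eq:low}
\E\,\ex(w)\ge\frac{\sqrt\gamma}{1+i\gamma}-\frac{\gamma}{2L}-2\delta\sqrt\gamma-q^{-1/2}-o(1).
\end{equation}
Since $\ex\ge0$, removing the conditioning on distinct indices costs at most $2m^2/q$. This cost and the last three terms of \eqref{eq:low} can be made arbitrarily small by choosing $\delta$ and $q$, and then $d$.

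For the regret, take $\gamma=a_\star^2/m$ and sum over $i=0,\ldots,m-1$. We have
\[
\sum_{i=0}^{m-1}\frac{\sqrt\gamma}{1+i\gamma}\ge\frac{\ln(1+m\gamma)}{\sqrt\gamma}=\cs\sqrt m,
\qquad \frac{m\gamma}{2L}=\frac{a_\star^2}{2L}<\frac2L .
\]
For a single prediction, take $i=m$ and $\gamma=1/m$. The first two terms of \eqref{eq:low} are then $1/(2\sqrt m)-1/(2Lm)$. Undoing the rescaling proves both claims.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABRT} J.~Abernethy, P.~Bartlett, A.~Rakhlin and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.
\bibitem{AD} A.~Agarwal and J.~Duchi. Distributed delayed stochastic optimization. In \emph{NIPS}, 2011.
\bibitem{MixVR} T.~Dahan, B.~Hamoud, R.~Reshef, M.~Jaggi and K.~Y.~Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.
\bibitem{ADMB} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir and L.~Xiao. Robust distributed online prediction. arXiv preprint, December 2010.
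\bibitem{DMB} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir and L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{Journal of Machine Learning Research}, 13:165--202, 2012.
\bibitem{DT} Y.~Drori and A.~Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming}, 184, 2020.
\bibitem{FGKS} R.~Frostig, R.~Ge, S.~Kakade and A.~Sidford. Competing with the empirical risk minimizer in a single pass. In \emph{COLT}, 2015.
\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem{JP} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
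\bibitem{KAK} N.~Kluger, A.~Attia and T.~Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem{LS} H.~Luo and R.~Schapire. Towards minimax online learning with unknown time horizon. In \emph{ICML}, 2014.
\bibitem{TR} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. In \emph{NeurIPS}, 2024.
\bibitem{WWS} J.~Wang, W.~Wang and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In \emph{COLT}, 2017.
\bibitem{Wyner} A.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\end{thebibliography}

\end{document}
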